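# Multiple Descent in Width: Designing the Generalization Curve of a Fully Trained ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Double descent is observed in neural networks of growing width, but it has mostly been proved for models that are linear in their trained parameters. We study two-layer ReLU networks in which both layers are optimized: among the networks of width $m$ that fit $n$ noisy samples, we take one with the smallest weights. For Gaussian inputs with a suitable covariance, we prove that the test error, as a function of $m$, has any prescribed number of peaks of constant height at prescribed, well-separated widths, and tends to zero between them. When only a fraction of the labels is noisy, the errors at these widths can also be prescribed, up to constant factors. These results follow from matching upper and lower bounds of order $\sqrt{n/(md)}$, where $d$ is the dimension of the part of the input that the network uses to fit the noise.

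## 1 Introduction

How the test error depends on the size of a model is a basic question of learning theory. For a neural network, the simplest measure of size is the width. Experiments on noisy data show that the test error rises as the network becomes wide enough to fit the training set, and falls when it is made wider still [6, 27, 30]. This is the double descent curve.

The curve is well understood for linear regression [4, 14], random features [22] and linearized networks [2, 26]. Chen, Min, Belkin and Karbasi [9] showed that it is only one of many possible shapes. By choosing the distribution of each new feature in overparametrized linear regression, they produced any pattern of ascents and descents. They asked for a theory of multiple descent in deep learning, and whether its appearances in different models have a common cause.

Trained networks present two new difficulties. First, we cannot choose the features one at a time. A single data distribution must serve all widths, and the network selects its own hidden units. Second, fitting a network of a given width is a nonconvex problem with no formula for its solution. We consider the following questions.

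- Does a network with a trained hidden layer provably show double descent in its width?
- Can one data distribution produce any number of peaks, at widths of our choice?
- Are these peaks governed by the same quantities as in linear regression?

We give positive answers for two-layer ReLU networks. To our knowledge, no earlier theorem exhibits even one peak in width for minimum-norm ReLU networks with both layers optimized.

**Our Contribution.** The inputs are Gaussian, and the labels come from a small teacher network with added noise. The estimator is an interpolating network of width $m$ with the least sum of squared weights, which is the solution selected by vanishing weight decay.

Our central result is Theorem 3. Suppose that the input covariance has a few dominant eigenvalues, then $d$ comparable ones, and then a remainder of small trace. Suppose also that a fixed fraction of the labels, less than one, is noisy. Once $md$ exceeds a constant multiple of $n$, every minimum-norm interpolant has truncated mean absolute error of order
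$$\sqrt{\frac{n}{md}},$$
up to a vanishing additive term in the upper bound. This is the same order as the error of minimum-norm linear regression with $n/m$ samples and $d$ isotropic features.

When the covariance has several scales, a wider network can fit the noise in a smaller block of larger variance. This lowers its weight norm but raises its error. Each block therefore creates a peak. Theorem 2 uses this to design the curve, and its case $K=1$ gives the double descent peak. The bounds hold with probability tending to one, so the peaks are not caused by rare samples.

The results concern global minimizers and widths below $\sqrt n$. They require a polynomial gap after the dominant eigenvalues. We do not analyze gradient descent, isotropic inputs or deeper networks.

## 2 Related Work

**Multiple Descent in Linear Models.** Besides [9], extra peaks have been studied for kernels [21], mixtures of random features [23], heterogeneous data sources [24] and designs with a variance profile [16]. The idea that several covariance scales create several peaks comes from the linear literature, for example [28]. In all of these models the features are fixed before training.

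**Over-Parameterization and Interpolation in Networks.** Benign overfitting has been proved for trained two-layer classifiers whose input dimension is at least of the order of the sample size [13, 18, 20]. Minimum-norm regression networks in one dimension are analyzed in [17]. Sharp asymptotics are known for overparametrized quadratic networks, through a convex reformulation [11]. The training dynamics of large two-layer networks have been studied by dynamical mean field theory [25]. Here the input dimension is $o(n)$, and the width constraint is what shapes the curve.

**Memorization and Uniform Convergence.** Bubeck, Eldan, Lee and Mikulincer [7] studied the width and the total weight needed to memorize data. We borrow their use of a pair of ReLUs as a gated linear unit; such units are also studied in [12]. Our upper bound follows the strategy of Koehler, Zhou, Sutherland and Srebro [19]: determine the minimal norm with its exact leading constant, then control all interpolants of nearly that norm. Their argument uses Gaussian features, whereas ours uses contraction and treats the clean samples as a validation set. See [5] for recent work on general norms. Our lower bound resembles the law of robustness [8], but bounds the test error in place of the Lipschitz constant.

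## 3 Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_S^2=w^\top Sw$. Let $\sigma(t)=\max(t,0)$, and let $[t]_T$ be $t$ clipped to $[-T,T]$. Limits are taken as $n\to\infty$, and dimensions, widths and covariances may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one. Throughout, $T=2\sqrt{\log n}$ and $G$ is a standard normal variable.

**Distributions.** The inputs $x_1,\dots,x_n$ and the test input $x$ are independent draws from $\mathcal N(0,\Sigma)$ on $\mathbb R^N$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_N>0$. The labels are
$$y_i=f_*(x_i)+\varepsilon_i .$$
The noise variables are i.i.d. and independent of the inputs. Each is standard normal with probability $p$ and zero otherwise, where $p\in(0,1]$ is fixed. Thus $p=1$ is ordinary Gaussian noise, and $p<1$ corrupts a fraction of the labels, as in the experiments of [27]. W.h.p., $\max_i|\varepsilon_i|\le T$. We set
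$$\alpha=\tfrac12\ \text{ if }p<1,\qquad \alpha=\tfrac13\ \text{ if }p=1 .$$

**Problem Setup.** A network of width $m$ and its *cost* are
$$f(x)=\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad \sum_{j=1}^m|a_j|\,\|w_j\| .$$
The cost is the infimum of $\frac12\sum_j(a_j^2+\|w_j\|^2)$ over the rescalings $(a_j,w_j)\mapsto(a_j/t_j,\,t_jw_j)$ with $t_j>0$, which leave $f$ unchanged. Minimizing the cost is therefore equivalent to minimizing the sum of squared weights.

The teacher $f_*$ is a network of fixed width $m_*$. For $m\ge m_*$ the estimator $\hat f_m$ is defined as follows.

- If some network of width $m$ interpolates the data, $\hat f_m$ is any such network of least cost. One exists by compactness.
- Otherwise, $\hat f_m$ is any network of width $m$ whose squared training error is at most that of $f_*$. Every least squares solution qualifies.

Our bounds hold simultaneously for all these choices. The generalization loss is
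$$L_m=L(\hat f_m-f_*),\qquad L(g)=\mathbb E_x\min\{|g(x)|,1\}.$$
The truncated squared error lies between $L_m^2$ and $L_m$, so it has the same peaks.

**Local Maximum and Multiple Descent.** We say that the curve has $K$ *peaks* if there are widths $m_0'<m_1<m_1'<\dots<m_K<m_K'$ such that each $L_{m_j}$ is w.h.p. at least a positive constant, while each $L_{m_j'}\to0$ in probability. For large $n$, the expected loss then has a local maximum in each interval $(m_{j-1}',m_j')$.

**Tools.** We use standard concentration inequalities, Gaussian matrix norm bounds, and the Dudley and Sudakov–Fernique inequalities, as in [31]. We also use the following two results.

*Contraction* [29, Lemma 26.9]. Let $\xi_i$ be independent, symmetric and integrable, let $\phi_i:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\mathcal T\subset\mathbb R^n$ be bounded. Then
$$\mathbb E\sup_{t\in\mathcal T}\sum_i\xi_i\phi_i(t_i)\le\mathbb E\sup_{t\in\mathcal T}\sum_i\xi_it_i .\tag{1}$$
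The cited lemma treats random signs. The general case follows by conditioning on the $|\xi_i|$.

*Gram matrices* [1, Theorem 3.2]. Let $\varphi_1,\dots,\varphi_n\in\mathbb R^M$ be independent, with $M\ge n$. Suppose that $\langle e,\varphi_i\rangle$ has subexponential norm at most $\psi$ for every unit vector $e$, and that $\max_i|\|\varphi_i\|^2/M-1|\to0$ in probability. Then w.h.p.
$$\big\|M^{-1}(\langle\varphi_i,\varphi_l\rangle)_{i,l}-I\big\|\le C(1+\psi)^2\sqrt{n/M}\,\log(eM/n)+o(1).\tag{2}$$

## 4 Underparametrized Regime

Well below the interpolation threshold, the network learns the teacher. The argument is standard. We include it because it supplies the left side of the first peak.

**Theorem 1.** For $m\ge m_*$, w.h.p.
$$L_m\le2\left(\frac{mN\log^3n}{n}\right)^{1/4}.$$
If $mN\log^3n=o(n)$, then w.h.p. no network of width $m$ interpolates the data.

### 4.1 Proof of Theorem 1

Put $\kappa=(mN\log^3n/n)^{1/2}$. We may assume $\kappa\le1$. The function $g=\hat f_m-f_*$ satisfies $\sum_i(g(x_i)-\varepsilon_i)^2\le\sum_i\varepsilon_i^2$. When $|\varepsilon_i|\le T$, clipping does not increase the distance from $g(x_i)$ to $\varepsilon_i$. Hence w.h.p.
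$$\frac1n\sum_i[g(x_i)]_T^2\le\frac2n\sum_i\varepsilon_i[g(x_i)]_T .\tag{3}$$

Networks of width $m$ have pseudodimension $V\le CmN\log n$ [3]. Subtracting $f_*$ and clipping do not increase it. By Haussler's covering bound [15] and Dudley's inequality, the supremum over all networks of the right side of (3) has mean at most $CT\sqrt{V/n}=o(\kappa)$. By symmetrization, so does the supremum of $L(g)-\frac1n\sum_i|[g(x_i)]_1|$.

Both suprema are therefore at most $\kappa$ w.h.p., and Cauchy–Schwarz gives $L(g)\le\sqrt\kappa+\kappa\le2\sqrt\kappa$. For an interpolant, the left side of (3) would tend to $p>0$. This is impossible if $\kappa\to0$. ∎

## 5 Overparametrized Regime

We first state the result on the shape of the curve.

**Theorem 2 (Designing the curve).** Fix $K\ge1$ and $r_1,\dots,r_K\in(0,1]$. Put $m_0=1$ and $m_{K+1}=\sqrt n$. Let $m_1,\dots,m_K$ be any widths with $m_{j+1}\ge m_j\log^5n$ for $0\le j\le K$. There is a diagonal covariance with $\|\Sigma\|=1$ and $N=o(n)$ such that the following hold for every teacher of bounded cost.

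(a) W.h.p., for every $1\le j\le K$, the network $\hat f_{m_j}$ interpolates the data and
$$c\,r_j\le L_{m_j}\le C\,r_j^{2\alpha},$$
where $c,C>0$ depend only on $p$.

(b) $L_m\to0$ in probability if $m_*\le m\le m_1/\log^4n$. The same holds if, for some $1\le j\le K$, we have $m/m_j\to\infty$ and $m\le m_{j+1}/\log^4n$.

In particular, the curve has $K$ peaks.

For $p<1$, part (a) says that $L_{m_j}$ equals the prescribed value $r_j$ up to constant factors. For every $p$, taking the $r_j$ far enough apart puts $L_{m_1},\dots,L_{m_K}$ in any desired order. This is a counterpart for networks of the patterns of ascents and descents in [9].

Theorem 2 follows from a statement about a single width $m$. Split the spectrum into a *head* of $D$ eigenvalues, a *bulk* of the next $d$, and a *remainder*, which may be empty. We assume the following, with $A\ge1$ fixed.

- **(A1)** $m\le D$, $\ \lambda_m\ge n^3\lambda_{D+1}$, and $\lambda_1\le n^{O(1)}\lambda_{D+1}$.
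- **(A2)** $\lambda_{D+1}\le A\,\lambda_{D+d}$.
- **(A3)** $\displaystyle\gamma_n:=\sqrt{\frac{(mD+N)\log^3n}{n}}+\frac{\sum_{i>D+d}\lambda_i}{d\,\lambda_{D+1}}\longrightarrow0$.
- **(A4)** The teacher has cost $O(\lambda_{D+1}^{-1/2})$.

**Theorem 3 (Loss at a given width).** There are $C_0,C,c>0$, depending only on $p$ and $A$, with the following property. If (A1)–(A4) hold and $md\ge C_0n$, then w.h.p. $\hat f_m$ interpolates the data and
$$c\sqrt{\frac{n}{md}}\;\le\;L_m\;\le\;C\left(\frac{n}{md}+\gamma_n\right)^{\alpha}.$$

**Remark 1 (Comparison with linear regression).** For this spectrum, the variance bound of [4] for minimum-norm linear regression with $n'$ samples has order $D/n'+n'/d$. Setting $n'=n/m$ gives the two ratios $mD/n$ and $n/(md)$ that appear in Theorem 3. In this setting, widening the network acts like removing samples from a linear regression.

We now give the tools for proving Theorem 3. Its hypotheses are in force in Theorems 4, 5 and 7 and in Lemma 6, with $C_0$ sufficiently large. The constants $c,C$ depend only on $p$ and $A$ and may change from line to line.

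Rotating the inputs preserves all costs, and rescaling them multiplies all costs by the same factor. So we assume that $\Sigma$ is diagonal and $\lambda_{D+1}=1$. Write $x=(z,v)$, where $z\in\mathbb R^D$ is the head, and split $v=(v^{\rm b},v^{\rm r})$ into bulk and remainder. Let $S$ be the covariance of $v$, let $\tau=\operatorname{tr}S$, and let $\tau_{\rm b}$ be the trace of the bulk. For large $n$,
$$\|S\|=1,\qquad \frac dA\le\tau_{\rm b}\le\tau\le(1+A\gamma_n)\tau_{\rm b},\qquad 1\ll m\ll\sqrt n\le d\ll n .$$

Let $\mathcal G_\delta$ be the set of networks
$$g(z,v)=\sum_{j=1}^{2m}a_j\,\sigma(u_j^\top z+w_j^\top v),\qquad \|u_j\|^2+\|w_j\|^2\le1,\qquad\sum_j|a_j|\le B_\delta,$$
where
$$B_\delta=2(1+\delta)\sqrt{pn/\tau}.$$
We say that $g$ *fits the noise* if $g(x_i)=\varepsilon_i$ for all $i$.

The first tool constructs such a network. The leading constant 2 in $B_\delta$ is essential for both bounds.

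**Theorem 4 (Proof in Appendix A.1).** W.h.p., some network of width $m-m_*$ fits the noise and has cost at most $B_\delta$, where $\delta=C\big(n/(md)+\gamma_n\big)$.

The second tool creates the descents. Fitting the noisy samples at this cost uses nearly all of the capacity of $\mathcal G_\delta$. Too little remains to overfit the samples with small noise, so the error on those samples controls the test error.

**Theorem 5 (Proof in Appendix A.2).** Let $\gamma_n\le\delta\le1$. W.h.p., every $g\in\mathcal G_\delta$ that fits the noise has $L(g)\le C\delta^\alpha$.

The last two tools create the peaks. A neuron that is switched on and off by the head can have correlation $\frac12\sqrt{n_1\tau}$ with $n_1$ noisy labels. Lemma 6 shows that a neuron falls strictly short of this value once its linear part in $v$ is removed. This is analogous to the failure of the replica symmetric formula in spherical spin glasses [10]; our proof is direct.

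**Lemma 6 (Proof in Appendix A.3).** There are $c_0,\eta_0\in(0,\frac14)$, depending only on $A$, such that the following holds for large $n$. Let $n_1\ge pn/2$, let $|I|\le n_1$, and let $\nu\in[0,1]$. For $i\in I$, let $\beta_i\in\mathbb R$ and $q_i\in[0,1]$ satisfy $|q_i-\mathbb P(\beta_i+\nu G>0)|\le\eta_0$. Put
$$\phi_i(t)=\sigma(\beta_i+t)-q_it,\qquad\mathcal W=\big\{w:\ \|w\|\le1,\ \big|\|w\|_S^2-\nu^2\big|\le n^{-10}\big\}.$$
If $v_i\sim\mathcal N(0,S)$ and $\xi_i\s\mathcal N(0,1)$ are all independent, then
$$\mathbb E\sup_{w\in\mathcal W}\sum_{i\in I}\xi_i\,\phi_i(w^\top v_i)\le\left(\tfrac12-c_0\right)\sqrt{n_1\tau}.$$

A cheap interpolant must therefore fit a fixed share of the noise with its linear part. That part has only $O(md)$ effective parameters, so it cannot be small on new inputs.

**Theorem 7 (Proof in Appendix A.4).** Let $\delta_0=c_0/2$. W.h.p., every $g\in\mathcal G_{\delta_0}$ that fits the noise satisfies
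$$\mathbb P_x\Big(|g(x)|\ge c\sqrt{n/(md)}\Big)\ge c .$$

*Proof of Theorem 3.* Adding $f_*$ to the network of Theorem 4 gives an interpolant of width $m$. Hence $g=\hat f_m-f_*$ fits the noise and has width at most $2m$. Its cost is at most the bound of Theorem 4 plus twice the cost of $f_*$.

By (A4), the cost of $f_*$ is $O(1)=o(\gamma_n\sqrt{n/\tau})$. Thus $g\in\mathcal G_\delta$ with $\delta=C(n/(md)+\gamma_n)$, where we may take $C\ge1$. Choose $C_0$ so that $\delta\le\delta_0$ for large $n$. Theorem 5 gives the upper bound and Theorem 7 gives the lower bound. ∎

*Proof of Theorem 2.* Let $C_0$ be the constant of Theorem 3 for $A=1$, and set
$$d_j=\left\lceil\frac{C_0\,n}{m_jr_j^2}\right\rceil .$$
Give $\Sigma$ a leading block of $\lfloor\sqrt n\rfloor$ eigenvalues equal to 1. Follow it with blocks $j=K,K-1,\dots,1$, where block $j$ has $d_j$ eigenvalues equal to $n^{-3}(\log n)^j/d_j$. For large $n$ the eigenvalues are nonincreasing in this order, and $N=O(n/m_1)=O(n/\log^5n)$. Theorem 1 gives the first claim in (b).

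Now let $m_j\le m\le m_{j+1}/\log^4n$. Take block $j$ as the bulk and everything before it as the head. Then $D=O(n/m_{j+1})$, so $mD=O(n/\log^4n)$. The trace of the remainder is an $O(1/\log n)$ fraction of the trace of the bulk. Hence (A3) holds.

Since $\lambda_m=1$ and $n^{-4}\le\lambda_{D+1}\le n^{-3}$, conditions (A1) and (A4) hold too. Condition (A2) holds with $A=1$. Finally, $md_j\ge C_0n$ and
$$\frac{n}{md_j}=(1+o(1))\,\frac{r_j^2}{C_0}\cdot\frac{m_j}{m}.$$
Theorem 3 gives (a) when $m=m_j$, and the rest of (b) when $m/m_j\to\infty$. ∎

**Remark 2 (Approximate minimizers).** Optimality of $\hat f_m$ was used only to bound its cost. Both theorems therefore hold, with different constants, for every interpolant of width $m$ whose cost is within a factor $1+n/(md)$ of the minimum. The gap $\lambda_m\ge n^3\lambda_{D+1}$ is used only in Theorem 4.

## 6 Conclusion

We proved that two-layer ReLU networks with both layers optimized exhibit double descent and multiple descent in their width. The number and positions of the peaks can be controlled through the covariance of a Gaussian input. When a fraction of the labels is corrupted, so can the errors at the chosen widths, up to constant factors. The curve is governed by the same ratios as in linear regression, with $n/m$ in place of the sample size.

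It would be useful to remove the spectral gap, to treat deeper networks, and to determine when gradient descent reaches the approximate minimizers of Remark 2.

## References

1. R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constructive Approximation*, 2011.
2. B. Adlam, J. Pennington. The neural tangent kernel in high dimensions: triple descent and a multi-scale theory of generalization. *ICML*, 2020.
3. P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
4. P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
5. D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
6. M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.
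7. S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
8. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
9. L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021. arXiv:2008.01036.
10. W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. arXiv:1512.08492.
11. V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. 2025.
12. J. Fiat, E. Malach, S. Shalev-Shwartz. Decoupling gating from linearity. 2019.
13. S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity: neural network classifiers trained by gradient descent for noisy linear data. *COLT*, 2022.
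14. T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.
15. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 1995.
16. K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.
17. N. Joshi, G. Vardi, N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396.
18. K. Karhadkar, E. George, M. Murray, G. Montúfar, D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
19. F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.
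20. G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.
21. T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.
22. S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.*, 2022.
23. X. Meng, J. Yao, Y. Cao. Multiple descent in the multiple random feature model. *JMLR*, 2024.
24. M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.
25. A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. 2025.
26. A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Annals of Statistics*, 2022.
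27. P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak, I. Sutskever. Deep double descent: where bigger models and more data hurt. *ICLR*, 2020.
28. P. Nakkiran, P. Venkat, S. Kakade, T. Ma. Optimal regularization can mitigate double descent. arXiv:2003.01897.
29. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
30. S. Spigler, M. Geiger, S. d'Ascoli, L. Sagun, G. Biroli, M. Wyart. A jamming transition from under- to over-parametrization affects generalization in deep learning. *J. Physics A*, 2019.
31. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proofs for the Overparametrized Regime

Call two functions *close* if they differ by at most $n^{-3}\|x\|/\sqrt{\operatorname{tr}\Sigma}$ at every $x$. Their losses $L$ then differ by at most $n^{-3}$. W.h.p., $\max_i\|x_i\|\le n\sqrt{\operatorname{tr}\Sigma}$, and on this event close functions differ by at most $n^{-2}$ at every training input. Since $\operatorname{tr}\Sigma\le n^{O(1)}$, changing the parameters of a network in $\mathcal G_1$ by a small enough inverse power of $n$ gives a close function.

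### A.1 Proof of Theorem 4

Let $k=\lfloor(m-m_*-2)/2\rfloor$, so that $k\ge m/3$ for large $n$. Let $s_i\in\{\pm1\}^k$ be the vector of signs of the first $k$ coordinates of $z_i$. We first fit the noise by a function $\sum_{j\le k}s_j\,w_j^\top v^{\rm b}$, and then implement this function with ReLUs.

**Step 1: a linear system.** Write the Gram matrix of the vectors $s_i\otimes v_i^{\rm b}\in\mathbb R^{kd}$ as $k\tau_{\rm b}(I+\Delta)$.

Let $H\in\mathbb R^{k\times d}$ have $\|H\|_F=1$. Given $s_i$, the variable $s_i^\top Hv_i^{\rm b}$ is Gaussian with standard deviation at most $\|H^\top s_i\|$, and $\|H^\top s_i\|$ has bounded subgaussian norm. So $s_i^\top Hv_i^{\rm b}$ has bounded subexponential norm. Also $\max_i|\|v_i^{\rm b}\|^2/\tau_{\rm b}-1|\to0$ in probability, because $d\ge\sqrt n$. Apply (2) to the vectors $\sqrt{d/\tau_{\rm b}}\;s_i\otimes v_i^{\rm b}$. For $C_0$ large, it gives $\|\Delta\|\le\frac12$ w.h.p. On this event,
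$$\operatorname{tr}(I+\Delta)^{-1}\le n-\operatorname{tr}\Delta+2\|\Delta\|_F^2 .$$

The diagonal entries of $\Delta$ are independent and centered, with variance at most $2/\tau_{\rm b}$. They contribute $O(\sqrt n)$ in probability to the right side. For $i\ne l$, independence of the signs and the bulk gives
$$\mathbb E\Delta_{il}^2\le\frac1{k\tau_{\rm b}},\qquad\mathbb E\Delta_{il}^4\le\frac{C}{(k\tau_{\rm b})^2}.$$
Entries with disjoint index pairs are independent, so $\sum_{i\ne l}\Delta_{il}^2$ has variance at most $Cn^3/(k\tau_{\rm b})^2$. This sum is therefore at most $2n^2/(k\tau_{\rm b})$ w.h.p.

Given inputs with $\|\Delta\|\le\frac12$, the quadratic form $\varepsilon^\top(I+\Delta)^{-1}\varepsilon$ has mean $p\operatorname{tr}(I+\Delta)^{-1}$ and variance at most $Cn$. Let $(w_j)_{j\le k}$ be the least-norm solution of
$$\sum_{j\le k}s_{ij}\,w_j^\top v_i^{\rm b}=\varepsilon_i\qquad(1\le i\le n).$$
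Since $n\gamma_n\gg\sqrt n$, we obtain w.h.p.
$$Q^2:=k\sum_j\|w_j\|^2=\frac{\varepsilon^\top(I+\Delta)^{-1}\varepsilon}{\tau_{\rm b}}\le\frac{pn}{\tau}\left(1+\frac{Cn}{md}+C\gamma_n\right).\tag{4}$$
By Cauchy–Schwarz, $\sum_j\|w_j\|\le Q$.

Put $\bar w=\sum_jw_j$. Flipping $s_{ij}$ for all $i$, with $j$ fixed, preserves both the law of the signs and the Gram matrix. It replaces $w_j$ by $-w_j$ and leaves the other vectors unchanged. Averaged over all such flips, $\|\bar w\|^2$ equals $Q^2/k$. We have $k\ge n/N$ when $C_0\ge3$, so Markov's inequality gives $\|\bar w\|\le\gamma_nQ$ w.h.p.

**Step 2: implementation.** Let $b_j=\gamma_n\|w_j\|$, write $z^{(j)}$ for the $j$-th coordinate of $z$, and set
$$g=\sum_{j\le k}\Big[\sigma\big(b_jz^{(j)}+w_j^\top v^{\rm b}\big)-\sigma\big(b_jz^{(j)}-w_j^\top v^{\rm b}\big)\Big]-\sigma(\bar w^\top v^{\rm b})+\sigma(-\bar w^\top v^{\rm b}).$$
This network has $2k+2\le m-m_*$ neurons and cost at most $2Q(1+2\gamma_n)$.

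If $b_j|z^{(j)}|\ge|w_j^\top v^{\rm b}|$, the $j$-th bracket equals $(1+\operatorname{sign}z^{(j)})\,w_j^\top v^{\rm b}$. The last two neurons sum to $-\bar w^\top v^{\rm b}$. So $g$ fits the noise provided this inequality holds for every $j$ at every training input.

The magnitudes $|z_i^{(j)}|$ are independent of everything used in Step 1, and $z_i^{(j)}$ has variance at least $n^3$. W.h.p., the matrix with rows $v_i^{\rm b}$ has norm at most $3\sqrt n$, so $\sum_i|w_j^\top v_i^{\rm b}|\le3n\|w_j\|$. The conditional probability that some inequality fails is then at most
$$\sum_{j:\,w_j\ne0}\ \sum_i\frac{|w_j^\top v_i^{\rm b}|}{b_j\,n^{3/2}}\le\frac{3k}{\gamma_n\sqrt n}\le\frac{3}{\log^{3/2}n},$$
where we used $k\le\sqrt{mD}$. Together with (4), this proves the theorem. ∎

### A.2 Proof of Theorem 5

Put $t=\delta^\alpha$. Let $\zeta=0$ if $p<1$, and $\zeta=t$ if $p=1$. Define
$$I_0=\{i:|\varepsilon_i|\le\zeta\},\qquad I_1=\{i:|\varepsilon_i|>\zeta\},\qquad n_0=|I_0|,\qquad Y=\sum_{i\in I_1}\varepsilon_i^2 .$$
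W.h.p., $n_0\ge cn$ if $p<1$, and $n_0\ge c\zeta n$ if $p=1$. In both cases, w.h.p.
$$\max_i|\varepsilon_i|\le T,\qquad\Big|\sum_i\varepsilon_i^2-pn\Big|\le n\gamma_n,\qquad\frac{n\delta}{n_0}\le Ct^2 .\tag{5}$$
Condition on magnitudes $|\varepsilon_i|$ satisfying (5). With $\ell(s)=\min(|s|,1)$, define
$$Z(h)=\sum_{i\in I_1}\varepsilon_i[h(x_i)]_T+t\sum_{i\in I_0}\big(L(h)-\ell(h(x_i))\big).$$
If $g$ fits the noise, then
$$Z(g)\ge Y+tn_0\,(L(g)-\zeta).\tag{6}$$
We now bound $Z$ uniformly on $\mathcal G_\delta$.

**Step 1: fixing the low-dimensional parameters.** Since $\sigma(s)=(s+|s|)/2$, every $g\in\mathcal G_\delta$ has the form
$$e^\top x+\frac12\sum_ja_j\,\big|u_j^\top z+w_j^\top v\big|,\qquad\|e\|\le B_\delta .\tag{7}$$
Round the coordinates of $\omega=(e,(a_j),(u_j))$ toward zero on a grid of mesh $n^{-O(1)}$. This gives a close function, and changes $Z$ by at most 1. There are $\exp(O((mD+N)\log n))$ grid points. For each of them, let $\mathcal H_\omega$ consist of the functions (7) with this $\omega$ and arbitrary $\|w_j\|\le1$.

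**Step 2: the mean for fixed $\omega$.** Let $\xi_i=\varepsilon_i$ on $I_1$, and let the $\xi_i$ be independent and uniform on $\{\pm2t\}$ on $I_0$.

The first sum in $Z$ is independent of the inputs indexed by $I_0$. Introduce independent copies of those inputs and symmetrize the second sum. Splitting the first sum into two equal halves, one for each copy, gives
$$\mathbb E\sup_{\mathcal H_\omega}Z\le\mathbb E\sup_{h\in\mathcal H_\omega}\Big(\sum_{I_1}\xi_i[h(x_i)]_T+\sum_{I_0}\xi_i\,\ell(h(x_i))\Big)\le\mathbb E\sup_{h\in\mathcal H_\omega}\sum_i\xi_ih(x_i).$$
The last step is (1).

The term $e^\top x$ is fixed, so it contributes zero in expectation. Apply (1) to each neuron, with $\phi_i(s)=\operatorname{sign}(a_j)\,|u_j^\top z_i+s|$. We get
$$\mathbb E\sup_{\mathcal H_\omega}Z\le\frac{B_\delta}2\,\mathbb E\Big\|\sum_i\xi_iv_i\Big\|\le(1+\delta)\sqrt{pn\,(Y+4t^2n_0)}\le\frac{(1+\delta)^2pn+Y}2+2t^2n_0 .$$

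**Step 3: concentration.** Changing one sample changes $\sup_{\mathcal H_\omega}Z$ by at most $2T|\varepsilon_i|$ if $i\in I_1$, and by at most $t$ if $i\in I_0$. By the bounded differences inequality, this supremum exceeds its mean by more than $n\gamma_n$ with probability at most
$$\exp(-cn\gamma_n^2/T^2)\le\exp\big(-c(mD+N)\log^2n\big).$$
A union bound therefore covers all $\omega$.

By (5), $Y\ge pn-n\gamma_n-n_0\zeta^2$. Combining these estimates with (6) and $\gamma_n\le\delta$ gives
$$tn_0\,(L(g)-\zeta)\le Cn\delta+n_0\zeta^2+2t^2n_0 .$$
Finally, (5) and $\zeta\le t$ yield $L(g)\le Ct$. ∎

### A.3 Proof of Lemma 6

Let $r>0$ be a small constant, and put $\eta_0=r^2$. All $o(1)$ terms below are uniform in the data of the lemma.

**Step 1: increments.** Suppose first that $\|w\|_S=\|w'\|_S=\nu>0$. Let $\rho$ be the correlation of $w^\top v$ and $w'^\top v$, and put $\Delta=\|w-w'\|_S$. Then $\Delta^2=2\nu^2(1-\rho)$. If $(G,G_s)$ is a standard normal pair with correlation $s$, Gaussian interpolation gives
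$$\mathbb E\big(\phi_i(w^\top v)-\phi_i(w'^\top v)\big)^2=2\nu^2\int_\rho^1\mathbb E\big[\phi_i'(\nu G)\,\phi_i'(\nu G_s)\big]\,ds .$$

Put $b=-\beta_i/\nu$. The integrand is at most $\eta_0^2$ plus
$$\operatorname{Cov}\big(\mathbf 1_{G>b},\mathbf 1_{G_s>b}\big)=\int_0^s\frac{e^{-b^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\le\frac{\arcsin\max(s,0)}{2\pi}\le\frac14-\frac{\sqrt{1-s}}{2\pi}.$$
Integrate, using $\sqrt{1-\rho}\ge\Delta/\sqrt2$ and $\Delta^3\ge r\Delta^2-r^3$. This gives
$$\mathbb E\big(\phi_i(w^\top v)-\phi_i(w'^\top v)\big)^2\le\frac{\Delta^2}4-\frac{\Delta^3}{14}+4\eta_0^2\le\Big(\frac14-\frac r{14}\Big)\Delta^2+\frac{r^3}{14}+4r^4 .\tag{8}$$

For general $w,w'\in\mathcal W$, the norms are within $n^{-5}$ of $\nu$. Since $\phi_i$ is 1-Lipschitz, rescaling shows that (8) holds with an added $o(1)$. If $\nu\le n^{-4}$, the left side of (8) is itself $o(1)$.

**Step 2: reduction to finitely many points.** Let $V'$ be the matrix whose rows are the first $2d$ coordinates of the $v_i$, $i\in I$, or all of their coordinates if there are fewer. Let $V''$ hold the other coordinates. By (A3) and the ordering of the eigenvalues, the covariance of a row of $V''$ has trace at most $d\gamma_n$ and norm at most $\gamma_n$.

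Partition $\mathcal W$ into $J\le(C/r^2)^{2d}$ cells, each of diameter at most $r^2$ in the first group of coordinates. Choose a representative in each cell.

Condition on the $v_i$, and consider the supremum over one cell of the process minus its value at the representative. By (1), it has mean at most $r^2\|V'\|_F+2\|V''\|_F$. It is Lipschitz in $\xi$ with constant $r^2\|V'\|+2\|V''\|$. By Gaussian concentration, its maximum over the cells has mean at most
$$r^2\|V'\|_F+2\|V''\|_F+\sqrt{2\log J}\,\big(r^2\|V'\|+2\|V''\|\big).$$
We have $\mathbb E\|V'\|\le\sqrt{n_1}+\sqrt{2d}$ and $\mathbb E\|V''\|\le\sqrt{\gamma_n}\,(\sqrt{n_1}+\sqrt d)$. Averaging over the $v_i$ bounds the last display by
$$\big(Cr^2\sqrt{\log(1/r)}+o(1)\big)\sqrt{n_1d}.\tag{9}$$

**Step 3: comparison.** The squared increments in (8) have bounded subexponential norm, and $\log J=o(n_1)$. For small $r$, Bernstein's inequality shows that w.h.p., for all pairs of representatives,
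$$\sum_{i\in I}\big(\phi_i(w^\top v_i)-\phi_i(w'^\top v_i)\big)^2\le n_1\Big[\Big(\frac14-\frac r{14}\Big)\|w-w'\|_S^2+r^3\Big].$$
On this event, the Sudakov–Fernique inequality compares the process on the representatives with
$$\sqrt{n_1}\,\Big[\Big(\frac14-\frac r{14}\Big)^{1/2}w^\top v+r^{3/2}G^{(w)}\Big],$$
where $v\sim\mathcal N(0,S)$ and the standard normal variables $G^{(w)}$ are independent. The expected maximum is therefore at most
$$\sqrt{n_1}\,\Big[\Big(\frac12-\frac r{14}\Big)\sqrt\tau+r^{3/2}\sqrt{2\log J}\Big].$$

Off this event, (1) bounds the conditional mean by $(\sum_{i\in I}\|v_i\|^2)^{1/2}$. By Cauchy–Schwarz, this contributes $o(\sqrt{n_1\tau})$.

Adding (9) and using $d\le A\tau$, the expected supremum over $\mathcal W$ is at most
$$\Big(\frac12-\frac r{14}+C\sqrt A\,r^{3/2}\sqrt{\log(1/r)}+o(1)\Big)\sqrt{n_1\tau},$$
where $C$ is now an absolute constant. For $r$ small enough in terms of $A$, the lemma holds with $c_0=r/30$. ∎

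### A.4 Proof of Theorem 7

Put
$$\eta=\min\{\eta_0,\,c_0/2\},\qquad\theta=\frac{pc_0}{6}\sqrt{\frac n{md}} .$$
Call $g\in\mathcal G_{\delta_0}$ *small* if $\mathbb P_x(|g(x)|\ge\theta)\le\eta^2$. This property does not depend on the sample. We show that w.h.p. no small network fits the noise.

Condition on the set $I_1$ of noisy indices. Its size is $n_1=(1+o(1))pn$ w.h.p., and on $I_1$ the $\varepsilon_i$ are independent standard normal variables.

**Step 1: cells.** Partition the small networks according to their parameters $(a_j)$, $(u_j)$ and their Gram matrix $(w_j^\top Sw_l)_{j,l}$. Use a grid whose mesh is a small enough inverse power of $n$, at most $n^{-10}$. Since $m\le D$, there are $\exp(O(mD\log n))$ cells.

Fix a nonempty cell and a small network $g^0$ in it, with parameters $(a_j,u_j,w_j^0)$. Let $\mathcal U$ be the set of tuples $W=(w_j)$ with $\|w_j\|\le1$ whose Gram matrix is entrywise within $n^{-10}$ of that of $g^0$. Every network in the cell is close to one of the functions
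$$h_W(z,v)=\sum_ja_j\,\sigma(u_j^\top z+w_j^\top v),\qquad W\in\mathcal U .$$

**Step 2: a small network has a small linear part.** Define
$$\mathcal Z=\big\{z:\ \mathbb P_v(|g^0(z,v)|\ge\theta)\le\eta\big\},\qquad q_j(z)=\mathbb P_v\big(u_j^\top z+(w_j^0)^\top v>0,\ |g^0(z,v)|<\theta\big).$$
By Markov's inequality, $\mathbb P(z\notin\mathcal Z)\le\eta$. For $z\in\mathcal Z$,
$$\Big|q_j(z)-\mathbb P\big(u_j^\top z+\|w_j^0\|_S\,G>0\big)\Big|\le\eta .\tag{10}$$

Write $v=S^{1/2}\tilde v$, with $\tilde v$ a standard Gaussian vector. Gaussian integration by parts gives
$$\mathbb E_v\big[\tilde v\,[g^0(z,v)]_\theta\big]=S^{1/2}\sum_ja_jq_j(z)\,w_j^0 .$$
The left side has norm at most $\theta$, as one sees by pairing it with a unit vector. Put $\vartheta_W(z)=\sum_ja_jq_j(z)w_j$. Comparing Gram matrices, we obtain for all $z$ and all $W\in\mathcal U$
$$\|\vartheta_W(z)\|_S^2\le\theta^2+B_{\delta_0}^2n^{-10}\le4\theta^2 .\tag{11}$$

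**Step 3: correlation with the noise.** Let $I=\{i\in I_1:z_i\in\mathcal Z\}$ and
$$Z=\sup_{W\in\mathcal U}\sum_{i\in I}\varepsilon_i\,[h_W(x_i)]_T .$$
To bound $\mathbb EZ$, condition on the $z_i$ and remove the clipping by (1). With $\phi_{ij}(t)=\sigma(u_j^\top z_i+t)-q_j(z_i)t$, we have
$$h_W(x_i)=\sum_ja_j\,\phi_{ij}(w_j^\top v_i)+\vartheta_W^{\rm r}(z_i)^\top v_i^{\rm r}+\vartheta_W^{\rm b}(z_i)^\top v_i^{\rm b}.$$
We bound the expected supremum of each of the three terms.

For the first term, (10) allows us to apply Lemma 6 to each neuron. The sign of $a_j$ does not matter, since the noise is symmetric. The contribution is at most
$$B_{\delta_0}\left(\tfrac12-c_0\right)\sqrt{n_1\tau}\le\left(1-\tfrac32c_0+o(1)\right)pn .$$

The second term contributes at most
$$\sum_j|a_j|\,\mathbb E\Big\|\sum_{i\in I}\varepsilon_iq_j(z_i)v_i^{\rm r}\Big\|\le B_{\delta_0}\sqrt{nd\gamma_n}=o(n).$$

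For the third term, let $\Theta_W$ and $\Xi$ be the $|I|\times d$ matrices whose rows are the bulk parts of $S^{1/2}\vartheta_W(z_i)$ and of $\varepsilon_i\tilde v_i$, respectively. The sum in question is $\langle\Theta_W,\Xi\rangle$. By (11), $\|\Theta_W\|_F\le2\theta\sqrt n$.

Every column of $\Theta_W$ lies in the span of the $2m$ vectors $(q_j(z_i))_{i\in I}$. This span does not depend on $W$ or $\Xi$. If $\Pi$ is the orthogonal projection onto it, then $\mathbb E\|\Pi\Xi\|_F^2\le2md$. So the third term contributes at most
$$2\theta\sqrt n\cdot\sqrt{2md}\le\tfrac12c_0\,pn .$$

Altogether,
$$\mathbb EZ\le(1-c_0+o(1))\,pn .\tag{12}$$

**Step 4: union bound.** Reveal the pairs $(x_i,\varepsilon_i)$, $i\in I_1$, one at a time. Because of the clipping, the $i$-th martingale difference of $Z$ is at most $T(|\varepsilon_i|+1)$ in absolute value. It is therefore conditionally subgaussian with norm at most $CT$, and
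$$\mathbb P(Z>\mathbb EZ+n\gamma_n)\le\exp(-cn\gamma_n^2/T^2).$$
By Bernstein's inequality, the same bound holds for the probability that $\sum_{i\in I}\varepsilon_i^2<(1-\eta)n_1-n\gamma_n$. Since $n\gamma_n^2/T^2\ge c\,mD\log^2n$, w.h.p. neither event occurs in any cell.

If a small network fitted the noise, then in its cell we would have
$$Z\ge\sum_{i\in I}\varepsilon_i^2-1\ge\left(1-\tfrac12c_0-o(1)\right)pn .$$
This contradicts (12) together with $Z\le\mathbb EZ+n\gamma_n$. Hence every $g\in\mathcal G_{\delta_0}$ that fits the noise satisfies $\mathbb P_x(|g(x)|\ge\theta)>\eta^2$. ∎
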